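# The Largest Sofa That Can Be Driven around a Right-Angled Corner without Reversing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moving sofa problem lets a rigid body slide freely, but a wheeled robot cannot move sideways. We consider compact connected bodies with unicycle dynamics about one of their own points. We find the largest such body that can travel the full length of an infinite L-shaped corridor of unit width without reversing. Its shape is unique and explicit, and its area is $\mu\approx1.9529$, compared with Gerver's constant $2.2195\ldots$ for free motion. The same shape is optimal if reversing is allowed but the angular velocity may not change sign. A larger body must therefore change both its direction of travel and its direction of rotation. The upper bound follows from an explicit dual certificate and assumes no symmetry or smoothness of the body.

## I. Introduction

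### A. Motivation

Thirugnanam, Zeng and Sreenath [1] test a collision avoidance controller by driving a sofa with unicycle dynamics through an L-shaped corridor. They note that a sofa that is too large gets stuck at the corner. This raises a question that does not depend on the controller: how large can a sofa with these dynamics be?

If the sofa may shuffle back and forth indefinitely, its wheels cost nothing in area (Remark 1). We answer the question for a sofa that drives through without reversing.

### B. Related Work

*1) The Moving Sofa Problem:* Moser [2] asked for the largest area that can be moved around the corner by an arbitrary rigid motion. Hammersley [3] reached $\pi/2+2/\pi$ and Gerver [4] reached $2.2195\ldots$. Romik [5] described Gerver's shape by differential equations, and Kallus and Romik [6] proved the upper bound $2.37$. Baek [7], [8] introduced concave quadratic upper bounds and showed that Gerver's shape is optimal. Recent variants concern rectangles [9], other corner angles [10] and three-dimensional corridors [11]. All of these works allow sideways sliding.

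We borrow three ideas from this literature:

- viewing a sofa as a convex cap with a niche removed [4], [7];
- the formulas for the points of contact with the walls [5];
- certifying optimality by a quadratic functional [7], [8].

The proofs in [7], [8] begin by translating the corridor, at each angle, until both outer walls touch the sofa. This step does not preserve unicycle dynamics. In fact our optimal sofa loses contact with an outer wall during part of its turn.

*2) Wheeled Robots in Tight Spaces:* Barrier function controllers [1], [12] and nonholonomic planners [13] take the shape of the robot as given. A path with positive clearance can be replaced by a feasible one if enough reversals are allowed [14], but this argument does not apply to forward motion. We know of no earlier work that maximizes the area under the no-slip constraint. The best upper bound that we know for that problem is Gerver's constant, by [8].

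### C. Contributions

Our results concern compact connected bodies that contain their reference point and traverse the whole unit-width corridor.

- We construct a sofa of area $\mu\approx1.9529$ that passes the corner while moving forward and rotating in one direction only.
- We prove that it is the unique largest sofa that can pass without reversing, under arbitrary steering.
- We prove that it is also the unique largest sofa that can pass with a monotone heading, under arbitrary reversing.

## II. Background

### A. Sofas with Unicycle Dynamics

The corridor and the quadrant behind its inner walls are
$$\mathcal C=\{p\in\mathbb R^2:0\le\max(p_1,p_2)\le1\},\qquad Q=(-\infty,0)^2 .$$
A *sofa* is a compact connected set $S\subset\mathbb R^2$ containing the origin, which is its *reference point*. We write $|S|$ for its area. In the body coordinates $a=(a_1,a_2)$, the $a_1$-axis is the driving direction and the $a_2$-axis is the *axle*. Words such as height, below and horizontal refer to these coordinates.

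Let $e_\theta=(\cos\theta,-\sin\theta)$ and $\nu_\theta=(\sin\theta,\cos\theta)$. At the pose $(z,\theta)$, the body point $a$ occupies the position $z+a_1e_\theta+a_2\nu_\theta$. The dynamics are those of [1], up to the convention for the angle:
$$\dot z=v\,e_\theta,\qquad \dot\theta=\omega. \tag{1}$$
The inputs $v,\omega$ are locally integrable functions of the time $\tau\in\mathbb R$.

A *passage* is a solution of (1) that keeps $S$ in $\mathcal C$, with $z_1\to-\infty$ as $\tau\to-\infty$ and $z_2\to-\infty$ as $\tau\to+\infty$. It is *direct* if at least one of $v$ and $\omega$ does not change sign.

The *mirror symmetry* exchanges $z_1$ and $z_2$ and replaces $(\tau,\theta,a_1)$ by $(-\tau,\pi/2-\theta,-a_1)$. It maps passages to passages and preserves the signs of both inputs.

### B. The Corridor in the Body Frame

In body coordinates, the inner corner is at $c=(x,y)=(-z\cdot e_\theta,-z\cdot\nu_\theta)$, and
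$$\dot y=x\omega,\qquad \dot x=-v-y\omega. \tag{2}$$
Put $n_t^+=(\cos t,\sin t)$ and $n_t^-=(-\sin t,\cos t)$. The position of $a$ is then $\big((a-c)\cdot n_\theta^+,(a-c)\cdot n_\theta^-\big)$.

**Lemma 1.** Let $S$ have a direct passage and $|S|>\sqrt2$. After possibly replacing $(S,\theta,v)$ by $(-S,\theta+\pi,-v)$ and shifting $\theta$ by a multiple of $2\pi$, the following hold.

(a) $-\pi/4<\theta<3\pi/4$ at all times.

(b) $\theta\to0$ along a sequence of times tending to $-\infty$, and $\theta\to\pi/2$ along a sequence tending to $+\infty$.

(c) $S$ lies in a horizontal strip of width $1$.

(d) Either $v\ge0$ throughout or $\omega\ge0$ throughout.

*Proof.* Suppose that $|\sin\theta|\ge\epsilon>0$ at all sufficiently early times. At such times we also have $z_2\in[0,1]$.

If $v$ has one sign, then $\dot z_2=-v\sin\theta$ shows that $v$ is integrable near $-\infty$. If $\omega$ has one sign, then $\theta$ is monotone and bounded there, so $\omega$ is integrable. The identity $z_2=x\sin\theta-y\cos\theta$ gives $|x|\le(1+|y|)/\epsilon$, so (2) and Gronwall's inequality bound $c$. In both cases $z$ stays bounded, a contradiction.

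Hence $\sin\theta\to0$ along a sequence of times tending to $-\infty$, which gives (c). By mirror symmetry, $\cos\theta\to0$ along a sequence tending to $+\infty$.

Every line parallel to $(1,1)$ meets $\mathcal C$ in a segment of length $\sqrt2$. By (c), a pose with $\theta\equiv-\pi/4\pmod\pi$ would force $|S|\le\sqrt2$. This gives (a) and then (b).

If $\omega$ has one sign, it is nonnegative by (b). If $v$ has one sign, it is nonnegative because $z_1-z_2$ runs from $-\infty$ to $+\infty$ with derivative $v(\cos\theta+\sin\theta)$. ∎

From now on, direct passages are normalized as in Lemma 1.

### C. The Profile of a Passage

The heading of a forward passage may oscillate. The next lemma selects poses that behave as if it did not. For $0<t<\pi/2$, define the *profile* $Y(t)$ as follows.

- If $v\ge0$, let $Y(t)=-\max_\tau z(\tau)\cdot\nu_t$.
- Otherwise $\omega\ge0$, and $Y(t)$ is the value of $y$ when $\theta=t$. This is well defined by (2).

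**Lemma 2.** The profile is locally Lipschitz. For every $t$, the passage has a pose with $\theta=t$ and $y=Y(t)$. For almost every $t$, it has a pose with $\theta=t$ and $c=(Y'(t),Y(t))$. If $v\ge0$, then $Y\le0$.

*Proof.* In the second case the claims follow from $\dot y=x\dot\theta$. Indeed, $x$ is continuous, and all but countably many headings occur at a single time.

Now let $v\ge0$. The function $z\cdot\nu_t$ tends to $-\infty$ as $\tau\to\pm\infty$, locally uniformly in $t$. So its maximum is attained, and $Y$ is locally Lipschitz. At some time $z_1=z_2\ge0$, which gives $Y\le0$.

The time derivative of $z\cdot\nu_t$ is $v\sin(t-\theta)$. If $\theta\ne t$ throughout a component of the set of maximizing times, then $z\cdot\nu_t$ is monotone near that component. The component then extends further, which is impossible. So some maximizing time has $\theta=t$. At that time $Y(t_1)\le-z\cdot\nu_{t_1}$ for all $t_1$, with equality at $t_1=t$. Hence $Y'(t)=-z\cdot e_t=x$ whenever $Y'(t)$ exists. ∎

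Let $h^\pm(t)=\max_{a\in S}a\cdot n_t^\pm$. By Lemma 2, the outer walls impose
$$h^+\le1+Y'\cos t+Y\sin t,\qquad h^-\le1-Y'\sin t+Y\cos t \tag{3}$$
for almost every $t$. Eliminating $Y'$ and using continuity, we get for every $t$
$$h^+\sin t+h^-\cos t\le\sin t+\cos t+Y. \tag{4}$$

## III. The Optimal Sofa

We first construct the sofa. We then estimate the area that the inner corner removes from any competitor, and combine this estimate with (3) by duality. Integrals in $t$ are over $(0,\pi/2)$ unless limits are shown.

### A. Primal Approach

For a parameter $\varphi\in(0,\pi/4)$, let
$$J(t)=\frac{t-\sin t\cos t}{\sin^2t},\qquad l=\cos\varphi\,(1+\cos\varphi)\,(1-J(\varphi)).$$
Define continuous functions $U,V$ on $(0,\pi/4]$ by
$$\begin{aligned}
&V=\frac{l}{1+\cos t}-J\quad(t\le\varphi),\qquad V'=2\sin t\,(\cos t-\sin t)\quad(t>\varphi),\\
&U'=V'\cot t,\qquad U(\pi/4)=V(\pi/4).
\end{aligned} \tag{5}$$
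Their values at $\varphi$ are
$$V_0=l\sec\varphi-1,\qquad U_0=V_0+\cos2\varphi+2\varphi-\pi/2 .$$
As $t\to0$, we have $V\to l/2$ and $U=O(|\log t|)$.

Extend both functions to $(0,\pi/2)$ by $U(\pi/2-t)=V(t)$ and $V(\pi/2-t)=U(t)$. The path of the corner will be $c_*=(x_*,y_*)$, where
$$x_*=V\cos t-U\sin t,\qquad y_*(t)=-1+\int_0^tx_* . \tag{6}$$
About $t=\pi/4$, the function $x_*$ is odd and $y_*$ is even. Since $U'\sin t=V'\cos t$, we have $c_*'=-Un^++Vn^-$.

The envelopes of the outer walls are the mirror-image curves
$$A^+=c_*+n^+-Un^-,\qquad A^-=c_*+n^--Vn^+ .$$
They satisfy
$$\begin{aligned}
(A^+)'&=R^+n^-,& R^+&=1+V-U',& A_1^+&=(1+V)\cos t,\\
(A^-)'&=-R^-n^+,& R^-&=1+U+V',& A_1^-&=-(1+U)\sin t,
\end{aligned} \tag{7}$$
and $A^-(0+)=A^+(\pi/2-)=(0,0)$.

Integrating $(x_*\tan\frac t2)'=x_*-V/(1+\cos t)$ gives $A^+(\varphi)=(l,-1+H(\varphi))$, where
$$H(\varphi)=w+\frac l6(9w+w^3)-I-U_0,\qquad w=\tan\frac\varphi2,\qquad I=\int_0^\varphi\frac{J\,dt}{1+\cos t}. \tag{8}$$
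The function $H$ changes sign on $[0.26671,0.26672]$ (Sec. IV). We fix a zero $\varphi$ in this interval. Then
$$1.554<l<1.556,\qquad 0.611<V_0<0.613,\qquad 0.435<U_0<0.436 .$$

**Lemma 3.** On $(0,\pi/2)$ we have $U,V>0.435$, and $R^\pm>0$ wherever they are defined. The function $x_*$ is absolutely continuous and decreases strictly from $l/2$ to $-l/2$. The sum $x_*+y_*$ is nonincreasing on $[0,\pi/4]$.

*Proof.* By symmetry it suffices to consider $t\le\pi/4$.

On $(0,\varphi)$ we have $2/3\le J'<0.69$, so $-0.7<V'<-0.55$. Thus $U$ and $V$ decrease to $U_0$ and $V_0$, and $R^\pm>0$. On $(\varphi,\pi/4)$ both functions increase, so $R^->0$. There we also have
$$R^+=V+\sin2t-\cos2t>0.611+0.508-0.862>0 .$$
The claim about $x_*$ follows from $x_*'=-U\cos t-V\sin t$.

The last claim is equivalent to $(U-V)+(U+V)\tan t\ge0$. The second term is at least $t$, and $U_0-V_0>-0.178$. The derivative $(U-V)'=V'(\cot t-1)$ is less than $-1$ on $(0,\varphi)$ and nonnegative on $(\varphi,\pi/4)$. The expression is therefore at least $\varphi-0.178>0$. ∎

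By (7) and Lemma 3, the arcs $A^+|_{[\varphi,\pi/2]}$ and $A^-|_{[0,\pi/2-\varphi]}$ and the segment $[-l,l]\times\{-1\}$ bound a convex set $K_*$. The curve $c_*$ is a graph over $[-l/2,l/2]$. Define
$$S_*=K_*\setminus\{\text{points strictly below the curve }c_*\},\qquad \mu=|S_*| .$$

**Lemma 4.** The set $S_*$ is a sofa and is the closure of its interior. It has a passage with $v>0$, $\omega\ge0$ and profile $y_*$. For this passage, the first inequality in (3) is an equality for $t\ge\varphi$, and the second is an equality for $t\le\pi/2-\varphi$.

*Proof.* Lemma 3 gives $|x_*|+y_*+1\le l/2<1$. So for $0<t<\pi/2$, the point $c_*(t)$ is interior to the triangle with vertices $(\pm l,-1)$ and $(0,0)$, which lies in $K_*$. Hence $S_*$ is the region between two continuous graphs that meet only at their ends. This proves the first claim.

Put $z=-x_*e_t-y_*\nu_t$ and $\theta=t$. Then $dz/dt=-(x_*'+y_*)e_t$, with a positive integrable coefficient. Parametrize this curve by arclength, and add straight driving before and after it. It remains to check the walls for $0<t<\pi/2$.

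*Outer walls.* We have $A^+(t)\cdot n_t^+=1+c_*(t)\cdot n_t^+$. For $t\ge\varphi$, the point $A^+(t)$ is the support point of $K_*$ in the direction $n_t^+$. For $t<\varphi$ the support point is $A^+(\varphi)$, and
$$(A^+(\varphi)-A^+(t))\cdot n_t^+=\int_t^\varphi R^+(t_1)\sin(t-t_1)\,dt_1<0 .$$
The other wall is symmetric.

*Inner walls.* Suppose that the position of $a\in K_*$ lies in $Q$ at heading $t$. By symmetry, assume $a_1\ge0$. Then $a_2<y_*(t)$ and
$$a_1<x_*(t)+(y_*(t)-a_2)\tan t .$$
Choose $t_1<\min(t,\pi/2-t)$ with $y_*(t_1)=a_2$. If $t\le\pi/4$, then Lemma 3 gives
$$a_1<x_*(t)+y_*(t)-y_*(t_1)\le x_*(t_1).$$
If $t>\pi/4$, put $t_2=\pi/2-t$. Then
$$a_1<(y_*(t_2)-y_*(t_1))\cot t_2\le x_*(t_1)\,t_2\cot t_2\le x_*(t_1).$$
In both cases $a$ is strictly below $c_*$, so $a\notin S_*$. ∎

### B. Area Removed by the Inner Corner

Let $S$ have a direct passage and $|S|>\sqrt2+\frac12$. Let $K$ be the set of points in or vertically below the convex hull of $S$. Define
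$$s_\pm=\min\{a_2:a\in S,\ \pm a_1\ge0\},\qquad K_\pm=\{a\in K:\pm a_1\ge0,\ a_2\ge s_\pm\}.$$
Then $S\subset K_+\cup K_-$, so
$$|S|=|K_+|+|K_-|-N,\qquad N=|K_+\setminus S|+|K_-\setminus S| . \tag{9}$$

By (2), the corner can rise quickly only when it is far from the axle, and it then removes a wide niche. The next lemma quantifies this. For $\xi>0$, let
$$M_\pm(\xi)=\xi\iint_{(K_\pm\setminus S)\cap\{|a_1|>\xi\}}\frac{da}{a_1^2}.$$

**Lemma 5.** For all $t\in(0,\pi/2)$ and $\xi>0$,
$$Y(t)\le s_++\xi t+M_+(\xi),\qquad Y(t)\le s_-+\xi\Big(\frac\pi2-t\Big)+M_-(\xi). \tag{10}$$

*Proof.* See the Appendix. ∎

In particular $Y$ is bounded, by (4) and (10).

Let $X$ be absolutely continuous and nonincreasing on $[0,\pi/2]$, with $X(0)\ge0\ge X(\pi/2)$. Apply (10) with $\xi=|X(t)|$, using the first bound where $X>0$ and the second where $X<0$. Multiply by $-2X'$ and integrate. Fubini's theorem gives $2\int_0^\infty M_\pm=|K_\pm\setminus S|$, so
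$$-2\int X'Y\le N+\int X^2+2X(0)s_+-2X(\pi/2)s_- . \tag{11}$$

### C. Dual Formulation

Relations (3), (4), (9) and (11) are unchanged if a constant is added to all heights, including $Y$. In this subsection we shift heights so that the top of $S$ is at height $0$. Then the depths $d_\pm=-s_\pm$ lie in $[0,1]$, by Lemma 1(c).

A *multiplier* $\lambda=(\lambda^+,\lambda^-,X)$ consists of two nonnegative measures on $(0,\pi/2)$, which weight the outer wall constraints, and a function $X$ as in (11). We use only nonnegative combinations of the following two:
$$\begin{aligned}
\lambda_*&=\big(R^+\mathbf 1_{t>\varphi}\,dt,\ \ R^-\mathbf 1_{t<\pi/2-\varphi}\,dt,\ \ x_*\big),\\
\lambda_1&=\big(\sin^2T\,\delta_T,\ \ \mathbf 1_{t<T}\,dt+\sin T\cos T\,\delta_T,\ \ -\sin\min(t,T)\big).
\end{aligned}$$
Here $\delta_T$ is the unit mass at $T=\arccos\frac13$, and $\varphi<T<\pi/2-\varphi$. The multiplier $\lambda_1$ is needed for sofas with $d_+\ne d_-$. Let $P(\lambda)$ be the total mass of $\lambda^++\lambda^-$.

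**Lemma 6.** For every nonnegative combination $\lambda$ of $\lambda_*$ and $\lambda_1$,
$$\int h^+d\lambda^++\int h^-d\lambda^-\le P(\lambda)-2\int X'Y. \tag{12}$$
Equality holds for $S_*$ with $Y=y_*$.

*Proof.* For $\lambda_1$, integrate the second inequality in (3) over $(0,T)$ and add $\sin T$ times (4) at $t=T$. The terms in $Y(T)$ cancel.

For $\lambda_*$, identify the measures with their densities and put $q=\lambda_*^+\cos t-\lambda_*^-\sin t$. We claim that
$$q=2x_*-A_1^+(\max(t,\varphi))-A_1^-(\min(t,\pi/2-\varphi)).$$
On $(0,\varphi)$, we have $V'\sin t=l-2\sin t-2V\cos t$, so both sides equal $(1-U)\sin t+2V\cos t-l$. On $(\varphi,\pi/4]$, both sides equal $x_*-\cos t+\sin t$. Both sides are odd about $\pi/4$, which proves the claim.

Hence $q$ is absolutely continuous and vanishes at both ends. By (7),
$$q'=2x_*'+\lambda_*^+\sin t+\lambda_*^-\cos t .$$
Therefore (3) gives
$$\lambda_*^+h^++\lambda_*^-h^-\le\lambda_*^++\lambda_*^-+(qY)'-2x_*'Y .$$
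Integrate over $[\epsilon,\pi/2-\epsilon]$ and let $\epsilon\to0$, using that $Y$ is bounded.

By Lemma 4, every constraint used above is an equality for $S_*$. ∎

For a multiplier $\lambda$, put
$$D^+(t)=\int_{(t,\pi/2)}\cos t_1\,d\lambda^+(t_1),\qquad D^-(t)=\int_{(0,t)}\sin t_1\,d\lambda^-(t_1),$$
and let $m^+=D^+(0)$ and $m^-=D^-(\pi/2)$. The dual function is $L(\lambda)=P(\lambda)-B(\lambda,\lambda)$, where $B$ is the symmetric bilinear form with
$$B(\lambda,\lambda)=2X(0)m^+-2X(\pi/2)m^--\int\Big[X^2+\frac{(D^+)^2}{2\cos^2t}+\frac{(D^-)^2}{2\sin^2t}\Big]dt. \tag{13}$$

**Lemma 7 (Weak duality).** Let $\lambda$ be as in Lemma 6, with $m^-=d_-$. Suppose that either $m^+=d_+$, or else $m^+\ge d_+$ and $X(0)=0$. Then $|S|\le L(\lambda)$.

*Proof.* Let $[-k_-(\sigma),k_+(\sigma)]$ be the slice of $K$ at height $-\sigma$. For $\sigma\ge\min(d_+,d_-)$ this slice meets the axle, because it is no higher than the reference point. So $k_\pm(\sigma)\ge0$ there, and
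$$|K_+|+|K_-|=\int_0^{d_+}k_++\int_0^{d_-}k_-\le\int_0^{m^+}k_++\int_0^{m^-}k_- .$$

For every $t$ we have $k_+(\sigma)\le h^+(t)\sec t+\sigma\tan t$. Apply this with $t=t(\sigma)=\sup\{t:D^+(t)>\sigma\}$. This map carries Lebesgue measure on $(0,m^+)$ to $\cos t\,d\lambda^+$. By Fubini's theorem,
$$\int_0^{m^+}k_+\le\int h^+d\lambda^++\int\frac{(D^+)^2}{2\cos^2t}\,dt. \tag{14}$$
Add the mirror image of (14), and then apply (12), (11) and (9). ∎

**Lemma 8.** We have $P(\lambda_*)=2\mu$ and, for all $\kappa$ and $b$,
$$L\big((1-\kappa)\lambda_*+b\lambda_1\big)=\mu-\big(\mu\kappa^2-P_1\kappa b+B_1b^2\big), \tag{15}$$
where
$$P_1=T+\frac{8+2\sqrt2}{9}<2.44,\qquad B_1=\frac{56\sqrt2}{81}-\frac89\Big(\frac\pi2-T\Big)>0.67 .$$

*Proof.* Stars denote the quantities belonging to $S_*$ and $\lambda_*$. By (7), the support point of $K_*$ in the direction $n_t^\pm$ has height $-D_*^\pm(t)$. Thus $m_*^\pm=1$, and (14) is an equality for $S_*$ and $\lambda_*$. So is (11), because
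$$N_*=-\int x_*'(y_*+1)=\int x_*^2 .$$
With Lemma 6, this gives $\mu=L(\lambda_*)$.

The height of the support point also gives $(h_*^+\sec t)'=-D_*^+\sec^2t$, with $h_*^+(0)=l$. For $\lambda\in\{\lambda_*,\lambda_1\}$, integration by parts yields
$$\int D_*^+D^+\sec^2t\,dt=l\,m^+-\int h_*^+d\lambda^+,$$
the mirror image of this identity, and
$$2\int x_*X=2X(0)-2X(\pi/2)-2\int X'y_* .$$
Substitute these into the polarization of (13). By the equality case of Lemma 6,
$$2B(\lambda_*,\lambda)=\int h_*^+d\lambda^++\int h_*^-d\lambda^-+2\int X'y_*=P(\lambda).$$
Hence $P(\lambda_*)=2\mu$ and $B(\lambda_*,\lambda_*)=\mu$. So (15) holds with $P_1=P(\lambda_1)$ and $B_1=B(\lambda_1,\lambda_1)$.

For $\lambda_1$, the pair $(D^+,D^-)$ equals $(\frac8{27},1-\cos t)$ for $t<T$ and $(0,\frac{26}{27})$ for $t>T$. Inserting this into (13) gives the stated value of $B_1$. ∎

Evaluating $P(\lambda_*)/2$ gives $1.9528<\mu<1.9530$ (Sec. IV). We can now prove the main result.

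**Theorem 1.** Let $S$ be a compact connected set containing its reference point. Suppose that $S$ has a passage under (1) in which $v$ does not change sign, or one in which $\omega$ does not change sign. Then
$$|S|\le\mu\approx1.9529 .$$
Equality holds if and only if $S$ or $-S$ is a translate of $S_*$ along the axle. The sofa $S_*$ has a passage with both $v>0$ and $\omega\ge0$.

*Proof.* The last statement is Lemma 4. Since $\mu>\sqrt2+\frac12$, we may assume $|S|>\sqrt2+\frac12$. By mirror symmetry, assume $d_+\le d_-$.

*The bound.* Take $\lambda=(1-\kappa)\lambda_*+b\lambda_1$ with
$$(1-\kappa,\,b)=\begin{cases}\big(\frac19(13d_+-4d_-),\ \frac32(d_--d_+)\big)&\text{if }13d_+\ge4d_-,\\[2pt] \big(0,\ \frac{27}{26}d_-\big)&\text{otherwise.}\end{cases}$$
In the first case $m^\pm=d_\pm$. In the second case $m^-=d_-$, $m^+\ge d_+$ and $X(0)=0$. So Lemma 7 applies.

Since $m^-\le1$, we have $\kappa\ge\frac{26}{27}b\ge0.96\,b\ge0$. In this range
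$$\mu\kappa^2-P_1\kappa b+B_1b^2\ge1.95\kappa^2-2.44\kappa b+0.67b^2,$$
and the right side is positive unless $\kappa=b=0$. By (15), $|S|\le\mu$.

*Uniqueness.* Suppose $|S|=\mu$. Then $\lambda=\lambda_*$ and $d_\pm=1$. Moreover (12), (14) and the mirror image of (14) are equalities.

Equality in (14) says that, for almost every $t>\varphi$, the set $K$ has a support point in the direction $n_t^+$ at height $-D_*^+(t)$. Hence $h^+\sec t$ and $h_*^+\sec t$ have the same derivative there. With the mirror statement, we obtain constants $C_\pm$ such that
$$h^+-h_*^+=C_+\cos t\quad(t>\varphi),\qquad h^--h_*^-=C_-\sin t\quad(t<\pi/2-\varphi).$$

Equality in (12) makes the corresponding inequalities in (3) equalities almost everywhere on these intervals. Thus $Z=Y-y_*$ satisfies
$$Z'+Z\tan t=C_+\quad(t>\varphi),\qquad -Z'+Z\cot t=C_-\quad(t<\pi/2-\varphi).$$
On the common interval, adding the equations gives $Z=(C_++C_-)\sin t\cos t$. The first equation then reads $(C_++C_-)\cos^2t=C_+$. So $C_\pm=0$, and the two linear equations give $Z=0$ on all of $(0,\pi/2)$.

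It follows that $S\subset K_*$. By Lemma 2, the passage visits the pose with $\theta=t$ and $c=c_*(t)$ for almost every $t$. Since $Q$ is open, no point of $S$ is strictly below $c_*$, so $S\subset S_*$. Finally, $S$ is closed, the two areas agree, and $S_*$ is the closure of its interior. Hence $S=S_*$. ∎

**Remark 1.** If both inputs may change sign, known results show that the supremum of the area is Gerver's constant. The upper bound is Baek's theorem that no closed connected set of larger area can be moved around the corner [8, Thm. 1.1.1]. For the lower bound, shrink Gerver's sofa slightly, so that it moves with positive clearance. System (1) is bracket generating, so the Chow–Rashevskii theorem provides a feasible motion between the same end poses, as in [14]. Theorem 1 therefore shows that forbidding reversals costs about $12\%$ of the area.

## IV. Numerical Values

### A. Setup

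The proof requires only the evaluation of explicit expressions, which can be done on a calculator. The integral in (8) is
$$I=\frac12+\frac\varphi4\Big(\frac{w^3}3+2w-\frac1w\Big)+\frac{w^2}6-\frac23\log(1+w^2).$$
By Lemma 8 and symmetry,
$$\mu=\int_0^\varphi R^-+\int_\varphi^{\pi/4}(R^++R^-).$$
Integrating by parts with $J=-(t\cot t)'$ gives
$$\begin{aligned}
\mu={}&\varphi(1+U_0)+V_0(1-\varphi\cot\varphi)-lI+\int_0^\varphi J^2\\
&+\Big(\frac\pi4-\varphi\Big)(U_0+V_0-\sin2\varphi)+\frac32\cos2\varphi .
\end{aligned} \tag{16}$$
The series $J=\frac23t+\frac4{45}t^3+\frac4{315}t^5+\cdots$ has positive coefficients and gives $\int_0^\varphi J^2=0.00284\ldots$

### B. Results

Table I shows the sign change of $H$. Bounding each term of (16) on the interval between its two rows gives $1.9528<\mu<1.9530$.

**Table I.** Values at the ends of the interval containing $\varphi$.

| $\varphi$ | $l$ | $V_0$ | $U_0$ | $I$ | $H$ | right side of (16) |
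|---|---|---|---|---|---|---|
| 0.26671 | 1.554975 | 0.611969 | 0.435666 | 0.012019 | $-0.6\cdot10^{-5}$ | 1.95290 |
| 0.26672 | 1.554956 | 0.611954 | 0.435660 | 0.012020 | $1.2\cdot10^{-5}$ | 1.95287 |

The optimal sofa is an arch of width $1$ and length $2l\approx3.110$, symmetric about its axle. Its niche spans exactly half of its length and has depth about $0.291$. Unlike Gerver's sofa, it has no straight edge on its outer side.

### C. Discussions

*1) Deadlocks:* No planner or barrier function can take a sofa of area greater than $\mu$ through the corridor with $v\ge0$. This threshold is also sharp for polygonal robots with a positive safety margin. To see this, shrink $S_*$ slightly and cover it by small squares.

*2) Input bounds:* Time can be rescaled, so positive bounds on $|v|$ and $|\omega|$, as in [1], do not change the result. By Lemma 3, the turning radius of $S_*$ is
$$-(x_*'+y_*)>0.435+(1-l/2)>0.65 .$$
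So $\mu$ is also the answer for a forward-moving car whose minimum turning radius, measured at the reference point, is at most $0.65$.

*3) Scope:* Theorem 1 covers any finite maneuver with $v\ge0$ or $\omega\ge0$ that starts in the entry arm with $\theta=0$ and ends in the exit arm with $\theta=\pi/2$. Such a maneuver extends to a passage by straight driving. We make no claim about finite maneuvers that do not extend to direct passages, or about reference points outside the body.

## V. Conclusion

We have found the unique largest connected sofa with unicycle dynamics about one of its points that traverses an L-shaped corridor without reversing. The same sofa is optimal among those whose heading is monotone. It remains open how the optimal area grows from $\mu$ to Gerver's constant with the number of permitted reversals.

## Appendix

We prove Lemma 5, with the reference point at the origin. By mirror symmetry, it suffices to prove the first inequality in (10). Let $a^+=(\xi_+,s_+)$ be a lowest point of $S\cap\{a_1\ge0\}$.

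### A. Preliminary Reductions

*1) Headings in a forward passage:* If $v\ge0$, then at all times
$$y\ge0\ \Longrightarrow\ 0<\theta<\pi/2 . \tag{17}$$
Suppose not. By symmetry, there is a pose with $y\ge0$ and $-\pi/4<\theta\le0$.

At that pose, the position $p$ of any point of $S$ of negative height satisfies $p\cdot\nu_\theta<0$. This forces $0\le p_1\le1$. So horizontal slices of $S$ at negative heights have length at most $\sec\theta\le\sqrt2$.

Lemma 2 also provides a pose with $\theta=\pi/4$ and $y\le0$. Its outer walls bound the length of the slice at height $s\ge0$ by $2(\sqrt2-s)_+$. With Lemma 1(c), we obtain
$$|S|\le\sqrt2+\int_0^\infty(\sqrt2-2s)_+\,ds=\sqrt2+\tfrac12,$$
a contradiction.

*2) Removing contact:* The outer walls are not needed again. Replace $z$ by $z+(\epsilon,\epsilon)$ with $\epsilon>0$. This preserves (1), (17) and the conclusions of Lemmas 1 and 2, and it lowers $Y(t)$ by $\epsilon(\sin t+\cos t)$. The right side of (10) depends only on $S$, so we can let $\epsilon\to0$ at the end. We may therefore assume that the sofa avoids the closed quadrant $\overline Q$.

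In particular, when $0\le\theta\le\pi/2$, no point of $S$ lies at or vertically below $c$.

Fix $t$ and $\xi$. We assume $Y(t)>s_+$, since otherwise there is nothing to prove.

### B. Proof of Lemma 5 for Monotone Heading

Here $\omega\ge0$, $0\le\theta\le\pi/2$, and $x\to\pm\infty$ as $\tau\to\mp\infty$.

Start from a pose with $x>0$. By (2), the height $y$ does not decrease until $x$ first vanishes. Hence
$$S\cap\big([0,x]\times(-\infty,y]\big)=\emptyset\qquad\text{whenever }x>0 .$$
It follows that $x\le\xi_+$ whenever $y\ge s_+$. In particular $y<s_+$ at early times.

For $s_+<s<Y(t)$, let $g(s)$ be the supremum of $x$ over the times with $y\ge s$. Then $0<g(s)\le\xi_+$.

Let $0<a_1<g(s)$. Since $S$ is connected and contains $0$ and $a^+$, it has a point with abscissa $a_1$. Every such point is higher than $s$. Thus $(a_1,s)\in K_+\setminus S$.

Finally, $\dot y\le g(y)\dot\theta$ gives $t\ge\int_{s_+}^{Y(t)}ds/g(s)$. Therefore
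$$Y(t)-s_+-\xi t\le\int_{s_+}^{Y(t)}\Big(1-\frac{\xi}{g(s)}\Big)_+ds\le M_+(\xi).\qquad∎$$

### C. Proof of Lemma 5 for Forward Motion

Write $z=\rho\,\nu_\psi$ with $\rho>0$ and $-\pi/2<\psi<\pi$. The angle $\psi$ tends to $-\pi/2$ and $\pi$ at the two ends of the passage.

In the body frame, we use polar coordinates $a=r(\sin\alpha,-\cos\alpha)$. The corner has polar coordinates $(\rho,\beta)$ with $\beta=\theta-\psi$, and
$$\dot\rho=-v\sin\beta,\qquad \rho\dot\psi=v\cos\beta. \tag{18}$$
Lemma 1(a) gives $|\beta|<5\pi/4$. If $|\beta|\ge\pi/2$, then $y\ge0$ and (17) applies. Hence $|\beta|<\pi$ at all times.

Let $(r_+,\alpha_+)$ be the polar coordinates of $a^+$. Since $s_+<Y(t)\le0$, we have $r_+>0$ and $0\le\alpha_+<\pi/2$.

Choose $\eta$ with $-Y(t)<\eta<-s_+$. Then $\rho\cos(\psi-t)<\eta$ at all times. In particular $\rho<\eta$ when $\psi=t$. For $\eta\le r\le r_+$, we can therefore define
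$$\tau(r)=\inf\{\tau:\rho(\tau)<r\}.$$
Write $\psi(r)$ and $\beta(r)$ for the values at time $\tau(r)$. By continuity,
$$\psi<t-\arccos(\eta/r)\quad\text{at all times up to }\tau(r). \tag{19}$$

*1) The arc $\Gamma_r=\{|a|=r,\ 0\le\alpha\le\beta(r)\}$ misses $S$.*

The position of each $a\in S$ avoids $\overline Q$, so it has a polar angle in $(-\pi/2,\pi)$, measured like $\psi$. Let $\Delta_a$ be this angle minus $\psi$. It is continuous in $a$ and $\tau$, with $|\Delta_a|<3\pi/2$ and $\Delta_0=0$. It is a branch of
$$\arg\big(1-(|a|/\rho)\,\mathrm e^{i\gamma}\big),\qquad \gamma=\beta-\alpha .$$

Let $|a|=r$ and $0\le\alpha\le\pi$. On the closure of a component of $\{\tau:\rho<r\}$, we have
$$\Delta_a=\gamma+\operatorname{Arg}\big(1-(\rho/r)\,\mathrm e^{-i\gamma}\big)+k\pi \tag{20}$$
for a fixed odd integer $k$, where $\operatorname{Arg}$ is the principal value.

At either endpoint of the component, $0<|\gamma|<2\pi$, and (20) equals $\gamma/2+(\pi/2)\operatorname{sgn}\gamma+k\pi$. The bound $|\Delta_a|<3\pi/2$ forces $k=-\operatorname{sgn}\gamma$ at both endpoints.

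At the final endpoint, (18) gives $\beta\le0$, so $k=1$. Hence $\beta<\alpha$ at the initial endpoint, where (18) also gives $\beta\ge0$. The time $\tau(r)$ is an initial endpoint or a limit of such endpoints, and $c\notin S$. So $0\le\beta(r)<\alpha$, as claimed.

*2) For $r<r_+$, the arc $\Gamma_r$ lies in $K$.*

Let $\hat a\in\Gamma_r$ have angle $\hat\alpha$. If $\hat\alpha\le\alpha_+$, then $\hat a$ is on or below the segment $[0,a^+]$, so $\hat a\in K$.

Otherwise, keep $\rho=r$ and decrease $\beta$ from $\beta(r)$ to $\hat\alpha$. Since $\Gamma_r$ misses $S$, the branches $\Delta_a$ extend along this deformation, jointly continuously for $a\in S$. For $a=a^+$, formula (20) remains valid with radius $r_+$ and $k=1$. At the end $0<\gamma<\pi$, so $\Delta_{a^+}>\pi$.

Since $\Delta_0=0$ and $S$ is connected, some $a\in S$ has $\Delta_a=\pi$. This means that $\hat a\in[0,a]\subset K$.

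*3) The initial angle satisfies $\psi(r_+)\ge-\alpha_+$.*

Suppose not. Then $z+a^+\in Q$ at time $\tau(r_+)$. By Step 1, $\theta=\psi+\beta<0$ at that time.

While $\theta<0$, both coordinates of $z$ are nondecreasing. So, going backward in time, $z+a^+$ stays in $Q$ at a distance bounded away from zero from its boundary, for as long as $\theta<0$. By Lemma 1(b), $\theta$ either reaches $0$ or approaches $0$ along a sequence of these times. The position of $a^+$ then lies in $Q$, a contradiction.

*4) For $\eta\le r_1\le r_+$,*
$$\psi(r_1)-\psi(r_+)\ge\int_{r_1}^{r_+}\cot\beta(r)\,\frac{dr}r. \tag{21}$$

By Lemma 1(a), $z_1-z_2$ is nondecreasing. If $z_1\le0$ and $\theta\ge\pi/2$, then $\beta\ge\pi/2$, contrary to (17). So $\min(z_1,0)$ is nondecreasing as well.

Now take two times with the same $\rho$ and with $\psi<\pi/2$. The later value of $\psi$ cannot be the smaller one. If it were smaller and negative, then $\min(z_1,0)$ would have decreased. If it were smaller and nonnegative, then $z_1-z_2$ would have decreased.

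Let $E$ be the closed set of times in $[\tau(r_+),\tau(r_1)]$ at which $\rho$ equals its running minimum. By (19) and the preceding paragraph, $\psi$ has a nonnegative increment over each complementary interval.

Almost everywhere on $E$ we have $\dot\rho\le0$. Where $\dot\rho=0$, (18) gives $\dot\psi\ge0$. Where $\dot\rho<0$, the time is $\tau(\rho)$ and $\dot\psi=|\dot\rho|\cot\beta/\rho$. Integrating over $E$ and changing variables by the running minimum proves (21).

*5) Conclusion.* It suffices to show that
$$-s_+-\eta\le\xi t+M_+(\xi), \tag{22}$$
since letting $\eta\downarrow-Y(t)$ then gives (10). Put $r_0=\sqrt{\xi^2+\eta^2}$.

Suppose first that $r_0\ge r_+$, and let $\alpha'=\arccos(\eta/r_+)$. By (19) and Step 3, $t>\alpha'-\alpha_+$. Hence
$$-s_+-\eta=r_+(\cos\alpha_+-\cos\alpha')\le(\alpha'-\alpha_+)\,r_+\sin\alpha'\le t\xi .$$

Now suppose that $r_0<r_+$, and let $\Omega=\{a_1>\xi,\ a_2>s_+\}$. For $r_0\le r\le r_+$, the circle $|a|=r$ meets $\Omega$ in an arc
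$$\alpha_0(r)<\alpha<\pi-\arcsin(\xi/r),$$
where $0<\alpha_0(r)<\pi/2$ and $\alpha_0(r_0)=\arccos(\eta/r_0)$.

Join $a^+$ to $(\xi,-\eta)$ by following the circle $|a|=r_+$ up to the angle $\alpha_0(r_+)$, and then following $\partial\Omega$. On this path $a_2$ is nondecreasing, and $a_1\le\xi$ wherever $a_2$ increases. Since $da_2/a_1=d\alpha-\cot\alpha\,dr/r$, we obtain
$$\frac{-s_+-\eta}{\xi}\le\alpha_0(r_0)-\alpha_++\int_{r_0}^{r_+}\cot\alpha_0(r)\,\frac{dr}r. \tag{23}$$

Call $r\in[r_0,r_+)$ *exceptional* if $\beta(r)>\pi-\arcsin(\xi/r)$. At the time $\tau(r)$ of an exceptional radius, $0<x<\xi$ and $y>0$. By (17), the vertical chord below $c$ misses $S$. By Step 1, the whole boundary of the circular segment $\{|a|\le r,\ a_1\ge x\}$ misses $S$. This segment does not contain $0$, so it misses $S$ by connectedness. It lies in $K$ by Step 2 and convexity.

Let $r_1$ be the supremum of the exceptional radii, or $r_1=r_0$ if there are none. Put $\tilde\beta(r)=\pi/2$ for $r<r_1$, and $\tilde\beta(r)=\beta(r)$ for $r>r_1$. By Steps 1 and 2 and the preceding paragraph, the region
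$$\{r_0<r<r_+,\ r\ne r_1,\ \alpha_0(r)<\alpha<\tilde\beta(r)\}$$
lies in $\Omega\cap(K_+\setminus S)$. Integrating $a_1^{-2}$ over it gives
$$\int_{r_0}^{r_+}\big(\cot\alpha_0(r)-\cot\tilde\beta(r)\big)\frac{dr}r\le\frac{M_+(\xi)}\xi . \tag{24}$$

Finally, (19) at $r_1$, (21) and Step 3 give
$$t>\alpha_0(r_0)-\alpha_++\int_{r_0}^{r_+}\cot\tilde\beta(r)\,\frac{dr}r .$$
Combining this with (23) and (24) proves (22). ∎
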